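# Gradient descent trains deep linear networks up to the critical learning rate and selects flat minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sharpness, or largest Hessian eigenvalue, of the minimizer selected by training a deep linear network for univariate regression. For gradient flow from a small initialization, Marion and Chizat (2024) bounded it by $4\kappa S_{\min}$, where $\kappa$ is the condition number of the data covariance and $S_{\min}$ is the least sharpness of a minimizer. We treat gradient descent with a constant learning rate $\eta$. When the depth $L$ exceeds a fixed power of $2\kappa$, we prove convergence from small initializations to a global minimizer for every $\eta<2/S_{\min}$. This threshold is optimal. For almost every such initialization, the final sharpness equals $\min(S_{\rm bal},2/\eta)$ up to a relative error of order $1/L^2$, where $S_{\rm bal}$ is the sharpness of the balanced minimizers. Moreover, its ratio to $S_{\min}$ can be made arbitrarily close to one at fixed depth, which gradient flow generally does not achieve. We also give an explicit bound at every depth for smaller learning rates, and show that a polynomial condition on the depth is necessary for the main result.

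## 1 Introduction

A minimizer of sharpness $S$ is linearly stable for gradient descent only if $\eta S\le2$. The learning rate therefore limits which minimizers training can reach, and networks are often observed to train close to this limit, at the *edge of stability* (Cohen et al., 2021). Stability alone does not tell whether training converges, or which of the stable minimizers it selects.

Marion and Chizat (2024) examined these questions for networks $x\mapsto W_L\cdots W_1x$ with one output. They showed that $S_{\min}$ grows linearly with depth. They also proved that gradient flow from a small initialization reaches a minimizer of sharpness at most $4\kappa S_{\min}$. Their experiments place the largest successful learning rate near $2/S_{\min}$, and they left the analysis of non-vanishing learning rates open.

The strongest later results that we know of are due to Fang, Calhoun and Bi (2026). They compute $S_{\min}$ exactly, confirming a conjecture of Mulayoff and Michaeli (2020). They also compute the sharpness $S_{\rm bal}$ of the balanced minimizers, which gradient flow approaches as the initialization shrinks. With one output, they obtain $S_{\rm bal}\le(1+(\kappa-1)/L)S_{\min}$. For gradient descent with $\eta<2/S_{\min}$, their convergence theorem is local: it requires a starting point near a stable minimizer. From small balanced initializations, they observe numerically a final sharpness close to the smaller of $S_{\rm bal}$ and $2/\eta$.

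For deep networks, **we prove convergence from small initializations for all learning rates below $2/S_{\min}$, and we determine the sharpness of the limit.** Let $R$ denote the empirical risk and $\mathcal W=(W_1,\dots,W_L)$. Apart from its scale, we ask of the initialization only Assumption $(A_1)$ of Marion and Chizat:

$$R(\mathcal W(0))\le R(0)\quad\text{and}\quad\nabla R(\mathcal W(0))\ne0.\tag{A}$$

**Theorem 1.** *There is an absolute constant $N$ such that the following holds with $C_\kappa=(2\kappa)^N$, for every depth $L\ge C_\kappa$ and all widths. For each $\bar\eta<2/S_{\min}$ there is $\alpha>0$ with the following property. For every $\eta\in(0,\bar\eta]$ and every initialization satisfying (A) and $\|\mathcal W(0)\|\le\alpha$, gradient descent converges to a global minimizer $\mathcal W^\infty$, and*

$$\min\Big(S_{\rm bal},\frac2\eta\Big)-\frac{C_\kappa}{L^2}S_{\min}\le S(\mathcal W^\infty)\le S_{\rm bal}+\frac{C_\kappa}{L^2}S_{\min}.$$

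*For each such $\eta$ and Lebesgue-almost every such initialization, we also have $S(\mathcal W^\infty)\le2/\eta$, and hence*

$$\Big|S(\mathcal W^\infty)-\min\Big(S_{\rm bal},\frac2\eta\Big)\Big|\le\frac{C_\kappa}{L^2}S_{\min}.$$

For $\eta>2/S_{\min}$, only a null set of initializations leads to a global minimizer (see Section 2). Thus $2/S_{\min}$ is exactly the critical learning rate from small initializations. The initial weights need not be balanced, aligned or of low rank, and the data covariance may be singular.

**Flatter minima than gradient flow.** Let $\hat\Sigma$ be the data covariance and $w^\star$ the optimal regressor. Section 3 shows that

$$\frac{S_{\rm bal}}{S_{\min}}=1+\frac{b-1-\log b}{L}+O(L^{-2}),\qquad b=\frac{\|\hat\Sigma w^\star\|^2\|w^\star\|^2}{(w^{\star\top}\hat\Sigma w^\star)^2}.\tag{1}$$

Here $b>1$ unless $w^\star$ is an eigenvector of $\hat\Sigma$. The error in Theorem 1 is then of smaller order than the gap between balanced and flattest minimizers. For $2/S_{\rm bal}<\eta<2/S_{\min}$ the balanced minimizers are unstable, and the theorem gives convergence through the edge of stability. Choosing $\eta=2/((1+\delta)S_{\min})$ yields, almost everywhere, **a limit of sharpness at most $(1+\delta)S_{\min}$, for any $\delta>0$ and without increasing the depth.**

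**Scope.** The scale $\alpha$ depends on $\bar\eta$, the data and the architecture. We do not make it explicit, and we do not optimize $N$. Proposition 1 shows that Theorem 1 fails under the weaker condition $L\ge\sqrt\kappa$. For smaller learning rates, Theorem 2 covers every depth with explicit constants, and contains the $4\kappa$ bound of Marion and Chizat.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 studies a curve of minimizers joining a balanced one to a flattest one. Sections 4 and 5 treat small and large learning rates. Proofs and further related work are in the Appendix.

## 2 Setting

**Model.** Let $L\ge2$ and $W_k\in\mathbb R^{d_k\times d_{k-1}}$, with $d_0=d$ and $d_L=1$. Given $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^n$, put

$$w=W_1^\top\cdots W_L^\top,\qquad R(\mathcal W)=\tfrac1n\|Y-Xw\|^2.$$

Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $\hat\Sigma=X^\top X/n$. We assume that the least-norm optimal regressor $w^\star$ is nonzero. The sharpness is $S(\mathcal W)=\lambda_{\max}(\nabla^2R(\mathcal W))$, and $S_{\min}$ is its infimum over global minimizers. We set

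$$a=\frac{w^{\star\top}\hat\Sigma w^\star}{\|w^\star\|^2},\qquad S_0=2a\|w^\star\|^{2-2/L},\qquad m=L-1.$$

**Gradient descent.** The iteration is $\mathcal W(t+1)=\mathcal W(t)-\eta\nabla R(\mathcal W(t))$. We use two known facts.

- **(F1)** $S_{\min}\ge LS_0$ (Marion and Chizat, 2024, Theorem 1).
- **(F2)** For every $\eta>0$, the initializations from which gradient descent converges to a global minimizer of sharpness above $2/\eta$ form a Lebesgue null set (Fang et al., 2026, Theorem 2(ii) and Proposition 3, building on Ahn et al., 2022).

**Normalization.** The restriction of $W_1$ to $\ker\hat\Sigma$ does not move and does not affect the risk, so we discard it. We then divide the weights by $\|w^\star\|^{1/L}$ and the covariance by $a$, and call the results $\theta$ and $\Sigma$. In the proofs, $W_k$, $w$ and $w^\star$ denote the normalized quantities. Thus $\|w^\star\|=1$ and the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. Define

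$$z=\Sigma^{1/2}w,\qquad e=\Sigma^{1/2}w^\star,\qquad r=z-e,\qquad\ell=\tfrac12\|r\|^2.$$

Then $\|e\|=1$ and $b=e^\top\Sigma e\in[1,\kappa]$. Training becomes gradient descent on $\ell$ with step $h=\eta S_0$, and sharpness is divided by $S_0$. By (F1), $\eta<2/S_{\min}$ implies $\gamma:=hm<2$.

Let $J$ be the Jacobian of $\theta\mapsto z$, and let $K=JJ^\top$. Then $\nabla\ell=J^\top r$, and the normalized sharpness of a minimizer is $\lambda_{\max}(K)$. With $p_L=1$ and $p_{k-1}=W_k^\top p_k$,

$$K=\sum_{k=1}^L\|p_k\|^2\,\Sigma^{1/2}(W_{k-1}\cdots W_1)^\top(W_{k-1}\cdots W_1)\Sigma^{1/2}.\tag{2}$$

**Notations.** Unmarked norms are Euclidean or Frobenius norms. A prime denotes the value after one step, and $\nabla_k=\partial\ell/\partial W_k$. The imbalances

$$D_k=W_{k+1}^\top W_{k+1}-W_kW_k^\top,\qquad D=\|W_1\|^2-\|W_L\|^2$$

are conserved by gradient flow (Arora et al., 2018; Du et al., 2018). Expanding one step of gradient descent gives

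$$D_k'-D_k=h^2(\nabla_{k+1}^\top\nabla_{k+1}-\nabla_k\nabla_k^\top),\qquad D'-D=h^2(\|\nabla_1\|^2-\|\nabla_L\|^2).\tag{3}$$

We use two kinds of positive constants, whose values may change from line to line.

- The constants $C$, $1/c$ and those in $O(\cdot)$ are bounded by absolute powers of $2\kappa$. "Large $m$" means $m\ge C$. A function is *tame* if it and its derivatives of each fixed order are $O(1)$.
- The constants $C_*$, $c_*$ and those in $O_*(\cdot)$ may depend on the data, the architecture and $\bar\eta$. They do not depend on $h$, $\alpha$ or the initialization.

## 3 Estimates of the sharpness of aligned minimizers

Given unit vectors $u_k\in\mathbb R^{d_k}$ with $u_L=1$, define the linear subspace

$$\mathcal A=\{W_1=u_1v^\top,\ W_k=s\,u_ku_{k-1}^\top\text{ for }k\ge2\},$$

parameterized by a scalar $s$ and a vector $v$. Different choices of the $u_k$ are related by isometries that preserve $z$. At a point of $\mathcal A$, the range of $J^\top$ lies in $\mathcal A$, so $\mathcal A$ is invariant under gradient descent. On it we have $w=s^mv$ and, with $\mu=s^{2m}$,

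$$s'=s\Big(1-\frac{h\,r\cdot z}{s^2}\Big),\qquad v'=v-hs^m\Sigma^{1/2}r,\qquad z'=\Big(1-\frac{h\,r\cdot z}{s^2}\Big)^m(z-h\mu\Sigma r).\tag{4}$$

For fixed $w\ne0$, the imbalance $D=\|w\|^2/\mu-\mu^{1/m}$ decreases from $+\infty$ to $-\infty$ as $\mu$ increases. Hence $(z,D)$ are smooth coordinates on $\mathcal A\cap\{s>0,\ v\ne0\}$. At the minimizer with coordinates $(e,D)$, the matrix (2) is

$$K_D=\mu\Sigma+m\mu^{-1/m}ee^\top,\qquad\text{where }\ 1/\mu-\mu^{1/m}=D.$$

Let $\lambda(D)$ be its top eigenvalue. The minimizer with $D=0$ is balanced, and

$$S_{\rm bal}:=S_0\lambda(0)=S_0\,\lambda_{\max}(\Sigma+m\,ee^\top).$$

Let $\nu(D)$ be a unit top eigenvector of $K_D$ with $\nu\cdot e\ge0$. Put

$$Q(D)=\mu\,\nu^\top\Sigma\nu-\mu^{-1/m}(\nu\cdot e)^2,\qquad\varphi(D)=\log(1+D)+\frac b{1+D},\qquad\mathcal I=[-\tfrac12,3\kappa].$$

**Lemma 1.** *For large $m$, the functions $m(\nu-e)$ and $m(\lambda-m-\varphi)$ are tame on a $c$-neighborhood of $\mathcal I$. There is $D^\star=b-1+O(1/m)$ such that $\lambda^\star:=\lambda(D^\star)=S_{\min}/S_0$ and, on $\mathcal I$,*

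$$(D-D^\star)Q(D)\le-c(D-D^\star)^2,\qquad\lambda(D)\le\lambda^\star+C(D-D^\star)^2.$$

Formula (1) follows, since $\varphi(0)-\varphi(b-1)=b-1-\log b$. That this curve contains a flattest minimizer is due to Fang et al. (2026). We need the additional estimates because $Q$ also governs the dynamics. Indeed, an oscillation of amplitude $x$ along $\nu$ changes $D$ by about $h^2Q(D)x^2$ per step, and so moves it towards $D^\star$.

## 4 Analysis of gradient descent with small learning rate

For small learning rates, the total imbalance produced by (3) is small. This gives an explicit result at every depth.

**Theorem 2.** *Let $L\ge2$. Assume (A) and*

$$\alpha_0:=\frac{L\|\mathcal W(0)\|^2}{\|w^\star\|^{2/L}}\le\frac1{100},\qquad\eta\le\frac1{100\,\kappa^2S_{\min}}.$$

*Then gradient descent converges linearly to a global minimizer $\mathcal W^\infty$, and*

$$S(\mathcal W^\infty)\le\exp(8\alpha_0+8\eta S_{\min})\,S_{\rm bal}\le1.2\Big(1+\frac{\kappa-1}L\Big)S_{\min}.$$

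*The same holds for gradient flow, with $\eta=0$ in the bound.*

The assumptions of Corollary 2 of Marion and Chizat (2024) imply $\alpha_0\le1/3072$, so Theorem 2 contains that result. For one output, it also quantifies the small-initialization limit of Fang et al. (2026) and extends it to discrete time. Controlling the imbalance along a descending trajectory is a standard technique (Arora et al., 2019; Nguegnang et al., 2021).

## 5 Analysis of gradient descent up to the critical learning rate

Near the critical learning rate the loss need not decrease, and the imbalance may have to change by an amount of order one. We therefore separate the length of $z$, which moves quickly, from its direction, which moves slowly. For $z\cdot e>0$, let

$$x=\frac{\|z\|^2}{z\cdot e}-1,\qquad y=\frac z{z\cdot e}-e\in e^\perp,\qquad\zeta=xe+y.$$

Direct computation gives

$$z=\frac{(1+x)(e+y)}{1+\|y\|^2},\qquad r\cdot z=\frac{x(1+x)}{1+\|y\|^2},\qquad\|r\|^2=\frac{\|\zeta\|^2}{1+\|y\|^2}.\tag{5}$$

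For $-1<x<1/3$, define

$$E(x)=\frac{x^2}{(1+x)(1-3x)}=\frac1{4(1+x)}+\frac1{12(1-3x)}-\frac13,\qquad V=E(x)+\|y\|^2.$$

The set $\Omega=\{(\zeta,D):V\le8\kappa^2,\ D\in\mathcal I\}$ is compact and convex. On it, $1+x$, $1-3x$ and $z\cdot e$ are at least $c$, and $V$, $\|\zeta\|^2$ and $\|r\|^2$ agree up to factors $C$.

We call $(\zeta,D)$ the *coordinates* of $\theta$, even if $\theta\notin\mathcal A$. Let $\bar\theta$ be the point of $\mathcal A$ with $s>0$ and the same coordinates, and put $\varepsilon(\theta)=\|\theta-\bar\theta\|$. The next three lemmas assume that $m$ is large and $0<h<2/\lambda^\star$. The first describes the escape from the origin.

**Lemma 2.** *For every $\varepsilon_0>0$ there is $\alpha>0$, independent of $h$, with the following property. If (A) holds and $\|\theta_0\|\le\alpha$, then for some choice of the $u_k$, some iterate has coordinates in $\Omega$ and satisfies $|D|\le3/m$ and $\varepsilon(\theta)\le\varepsilon_0$.*

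The second lemma is the main step. It gives Lyapunov functions for the dynamics on $\mathcal A$.

**Lemma 3.** *There is $C_0=O(1)$ such that one step from a point of $\mathcal A$ with $s>0$ and coordinates in $\Omega$ satisfies the following.*

*(i) We have $|D'-D|\le Ch^2\|\zeta\|^2$ and $V'\le(1+Ch)V$. If $V\ge C_0/m$ or $\gamma\le2-C_0/m$, then $V'\le(1-ch)V$.*

*(ii) Suppose $\gamma>2-C_0/m$. There are a tame function $U(\zeta,D)$, defined for $\|\zeta\|\le c$ with $0\le U\le C\|\zeta\|^2$, and a constant $M\in[1,C]$ with the following property. Put $U_+=U+M(D-D^\star)^2/h$. Whenever $V\le2C_0/m$,*

$$U_+'-U_+\le-\min(2-h\lambda^\star,h)\,\|\zeta\|^2,\tag{6}$$

$$U'-U\le-\frac hm\|\zeta\|^2\quad\text{if }\ \lambda(D)\le\frac2h-\frac1m.\tag{7}$$

Inequality (6) holds even near unstable minimizers. There the oscillation grows, but the progress of $D$ towards $D^\star$ more than compensates for it.

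The third lemma transfers these estimates to arbitrary weights. Components transverse to $\mathcal A$ need not contract. However, their growth telescopes to first order in the residual, so square-summability of the residual is enough to control them.

**Lemma 4.** *There is $c_*>0$ such that the following holds. Suppose that the iterates $\theta_t$, $t_0\le t<T$, have coordinates in $\Omega$ and satisfy $\varepsilon(\theta_t)\le c_*$. Let $\Gamma=\sum_{t_0\le t<T}h\|\zeta_t\|^2$.*

*(i) For these $t$, the images of $\theta_t$ and $\bar\theta_t$ under one step differ by $O_*(h\varepsilon(\theta_t)\|\zeta_t\|)$ in $\zeta$ and by $O_*(h^2\varepsilon(\theta_t)\|\zeta_t\|^2)$ in $D$.*

*(ii) If $T<\infty$, then $\varepsilon(\theta_T)\le C_*\exp(C_*\Gamma)\,\varepsilon(\theta_{t_0})$.*

*(iii) If $T=\infty$ and $\Gamma<\infty$, the iterates converge to a global minimizer.*

Theorem 1 follows from these lemmas by induction on time (Appendix B.6). Finally, the depth has to grow polynomially with $\kappa$.

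**Proposition 1.** *Let $\hat\Sigma=\operatorname{diag}(L^2,1)$, $w^\star=(0,1)$ and $\eta=1/(4L)$. If $L$ exceeds an absolute constant, then $\eta\le1/S_{\min}$, and there are arbitrarily small initializations satisfying (A) from which gradient descent diverges.*

## 6 Conclusion

For sufficiently deep linear networks with one output, gradient descent from a small initialization converges at every learning rate below $2/S_{\min}$. Its final sharpness stays near that of gradient flow while the balanced minimizers are stable, and then follows $2/\eta$ down to $S_{\min}$. Open questions include the best exponent in the depth condition, an explicit initialization scale at large learning rates, the endpoint $\eta=2/S_{\min}$, and residual initializations.

## References

- K. Ahn, J. Zhang and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.
- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
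- S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.
- P. Beneventano and B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137, 2025.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- P. Cull. Population models: stability in one dimension. *Bulletin of Mathematical Biology*, 69, 2007.
- A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- Y. Fang, V. D. Calhoun and Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.
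- A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.
- Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.
- I. Kreisler, M. Shpigel Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*, 2023.
- S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
- L. Liu, Z. Zhang, S. Du and T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. arXiv:2503.02809, 2025.
- L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.
- L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
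- P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*, 2024. arXiv:2405.13456.
- R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.
- G. M. Nguegnang, H. Rauhut and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040, 2021.
- Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. *ICLR*, 2022.
- X. Zhu, Z. Wang, X. Wang, M. Zhou and R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. *ICLR*, 2023.

# Appendix

**Organization of the Appendix.** Appendix A contains two preliminary lemmas, Appendix B the proofs of the main text, and Appendix C further related work.

## A Technical lemmas

Let $F_\beta(x)=(1+x)\exp(-\beta x(1+x))-1$. We compare this map with a linear fractional involution, following the enveloping method of Cull (2007).

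**Lemma 5.** *If $0<\beta\le2$, $-1<x<1/3$ and $E(x)\le8\kappa^2$, then $-1<F_\beta(x)<1/3$ and*

$$E(F_\beta(x))-E(x)\le-c\beta\big((2-\beta)x^2+x^4\big).$$

*Moreover, $E(F_2(x))-E(x)=O(x^4)$.*

*Proof.* The map $x\mapsto\bar x=-x/(1-2x)$ is an involution of $(-1,1/3)$. For $x$ and $t$ in this interval,

$$E(x)-E(t)=\frac{(1-2x)(x-t)(t-\bar x)}{(1+x)(1-3x)(1+t)(1-3t)}.\tag{8}$$

In particular $E(\bar x)=E(x)$. For $t=F_\beta(x)$ we have

$$\log\frac{1+x}{1+t}=\beta x(1+x),\qquad\log\frac{1+t}{1+\bar x}=(2-\beta)x(1+x)+\psi(x),$$

where $\psi(x)=\log\frac{(1+x)(1-2x)}{1-3x}-2x(1+x)$. This function satisfies $\psi(0)=0$ and

$$\frac{d\psi}{dx}=x^2\Big(\frac{19-30x}{(1-3x)(1-2x)}+\frac1{1+x}\Big)\ge\frac34x^2.$$

Both logarithms thus have the sign of $x$, so $t$ lies between $x$ and $\bar x$. Since $1+x$ and $1+\bar x$ are at least $c$, we obtain

$$|x-t|\ge c\beta|x|,\qquad|t-\bar x|\ge c\big((2-\beta)|x|+|x|^3\big).$$

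Inserting these bounds in (8) proves the inequality. For $\beta=2$, we have $x-t=O(|x|)$ and $t-\bar x=O(|x|^3)$, which gives the last claim. ∎

**Lemma 6.** *Let $m$ be large and $0<h\le2/m$. On a $c$-neighborhood of $\Omega$, we have $\mu\ge c$, the functions $\mu$ and $m(s^{-2}-1)$ are tame, and the step (4) reads*

$$x'=F_{\gamma/(1+\|y\|^2)}(x)+hG_1,\qquad y'=y+hG_2,\qquad D'=D+h^2G_3.$$

*The $G_i$ are tame functions of $(\zeta,D)$ that vanish at $\zeta=0$, and $G_3=\mu\,r^\top\Sigma r-s^{-2}(r\cdot z)^2$. The differential of $\zeta\mapsto\zeta'$ at $\zeta=0$ is $I-hK_D$.*

*Proof.* We have $\|w\|^2/\mu-\mu^{1/m}=D$, with $c\le\|w\|\le C$ and $-2/3\le D\le C$. Considering $\mu\le1$ and $\mu\ge1$ separately gives

$$\min\big(1,\|w\|^2/(1+D)\big)\le\mu\le\max(1,3\|w\|^2).$$

The derivative of $\|w\|^2/\mu-\mu^{1/m}$ in $\mu$ is at most $-c$. By implicit differentiation $\mu$ is tame, and so is $m(s^{-2}-1)=m(\mu^{-1/m}-1)$.

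Let $q=(1-hs^{-2}r\cdot z)^m$. Expanding the logarithm and using $mh\le2$ shows that $(\log q+\gamma\,r\cdot z)/h$ is tame and vanishes at $\zeta=0$. As functions of $z$, the quantities $1+x$ and $y$ are homogeneous of degrees one and zero. Hence, with $\hat z=z-h\mu\Sigma r$,

$$1+x'=q\,(1+x(\hat z)),\qquad y'=y(\hat z).$$

Together with (5), this gives the first two formulas. The third is (3). The last claim holds because, to first order at a minimizer, $\zeta=r$ and $r'=r-hK_Dr$. ∎

## B Proofs

### B.1 Proof of Lemma 1

By Lemma 6 at $\zeta=0$,

$$\frac1\mu=1+D+O(m^{-1}),\qquad\frac{K_D}m=ee^\top+\frac{\mu\Sigma-(\log\mu)ee^\top}m+O(m^{-2}).$$

In this proof, remainders obey the same bounds after differentiation in $D$. Perturbation of the simple top eigenvalue of $ee^\top$ gives

$$\nu=e+O(m^{-1}),\qquad\lambda=m+\varphi(D)+O(m^{-1}),\qquad Q=\frac b{1+D}-1+O(m^{-1}).$$

Thus $dQ/dD\le-c$ on $\mathcal I$, and $Q$ has a unique zero $D^\star=b-1+O(1/m)$ there. Differentiating the eigenvalue gives $d\lambda/d\log\mu=Q$, so $D^\star$ is a critical point of $\lambda$. Both inequalities follow.

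It remains to identify $\lambda^\star$, for which we follow Mulayoff and Michaeli (2020) and Fang et al. (2026). At $D^\star$, the numbers $\mu\nu^\top\Sigma\nu$ and $\mu^{-1/m}(\nu\cdot e)^2$ have a common value $\tau$. Hence $\lambda^\star=L\tau$ and $\tau^L=(\nu^\top\Sigma\nu)(\nu\cdot e)^{2m}$.

At an arbitrary minimizer, let $g_k=W_k\cdots W_1\Sigma^{1/2}\nu$, so that $p_k\cdot g_k=\nu\cdot e$. By (2), the arithmetic–geometric mean inequality and Cauchy–Schwarz,

$$\nu^\top K\nu=\sum_{k=1}^L\|p_k\|^2\|g_{k-1}\|^2\ge L\big(\|g_0\|^2(\nu\cdot e)^{2m}\big)^{1/L}=\lambda^\star.$$

So no minimizer is flatter than the one at $D^\star$. ∎

### B.2 Proof of Theorem 2

By (F1), $h\le\eta S_{\min}/L\le1/(100\kappa^2L)$. Put $\Delta=2(\|\theta_0\|^2+h)\le1/(25L)$.

**Nearly balanced weights.** Suppose that the nuclear norms of the $D_k$ sum to at most $\Delta$, and let $s=\|W_L\|$. Taking traces gives $\|W_k\|^2\le s^2+\Delta$. We also have

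$$\|p_{k-1}\|^2\ge\|W_{k+1}p_k\|^2-\|D_k\|_{\rm op}\|p_k\|^2,\qquad\|W_{k+1}p_k\|\,\|p_{k+1}\|\ge\|p_k\|^2.$$

If $s^2>\Delta$, downward induction therefore gives

$$\frac{\|p_{k-1}\|^2}{\|p_k\|^2}\ge s^2-\sum_{j\ge k}\|D_j\|_{\rm op}\ge s^2-\Delta.\tag{9}$$

Since $p_0=w$, it follows that $s^2\le\|w\|^{2/L}+\Delta$. This bound is trivial if $s^2\le\Delta$. In all cases,

$$\|W_k\|^2\le\|w\|^{2/L}+2\Delta.\tag{10}$$

**Descent.** We prove by induction that every step satisfies $\ell'\le\ell-\frac h2\|\nabla\ell\|^2$. If all earlier steps do, then $\ell\le1/2$ and the sum of $h\|\nabla\ell\|^2$ over these steps is at most one. By (3), the total imbalance is then at most $\Delta$.

As $\|w\|^2\le4\kappa$, (10) bounds each layer norm by a number $\sigma\ge1$ with $\sigma^{2L}\le4\kappa\exp(2/25)$. The next step moves each layer by at most $h\sqrt\kappa\,\sigma^L\le0.021/L$. Along this step, the layer norms are thus bounded by some $\bar\sigma\ge1$ with $\bar\sigma^{2L}\le5\kappa$. Consequently

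$$\|\nabla^2\ell\|_{\rm op}\le\kappa L\bar\sigma^{2L}+(1+\sqrt\kappa\,\bar\sigma^L)\sqrt\kappa\,L\bar\sigma^L\le13\kappa^2L\le1/h,$$

which completes the induction.

**Convergence.** By (A), $\ell(\theta_t)\le\ell(\theta_1)<1/2$ for $t\ge1$. Hence $\|w\|$ and $\|p_1\|\ge\|w\|/\sigma$ stay bounded away from zero. Since $\|\nabla_1\|^2\ge2\|p_1\|^2\ell/\kappa$, the loss decays geometrically. The step lengths do too, because the weights are bounded.

**Sharpness.** At the limit, $\|w\|=1$. Hence $s^2\ge1-\Delta>\Delta$ and $\|W_k\|^2\le1+2\Delta$. The matrix $W_1^\top W_1-ww^\top/\|p_1\|^2$ is positive semidefinite, and by (9) its trace is at most $2\Delta$. Also $1/\|p_1\|^2\le\|W_1\|^2\le1+2\Delta$. Inserting these bounds in (2),

$$K\preceq(1+2\Delta)^m\big((1+2m\Delta)\Sigma+m\,ee^\top\big)\preceq\exp(4L\Delta)\,(\Sigma+m\,ee^\top).$$

This proves the first bound. The second follows from $\lambda(0)\le\kappa+m$ and (F1). For gradient flow, the imbalance is constant and the loss decreases, so the same argument applies without the descent step. ∎

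### B.3 Proof of Lemma 2

We choose a small radius $\rho$, and then take $\alpha^{2/L}\ll\rho$. In the first three parts of the proof, the constants do not depend on $\rho$. Put

$$u_0=\Sigma w^\star/\sqrt b,\qquad P_k=I-u_ku_k^\top,\qquad f=e\cdot z=\sqrt b\,W_L\cdots W_1u_0,$$

where $u_1,\dots,u_{L-1}$ will be chosen below. Then $\ell=\frac12-f+\frac12\|z\|^2$.

**Leaving a small ball.** Let $T$ be the first time with $\|\theta_T\|\ge\rho$. For small $\rho$, the Hessian has operator norm at most one on the ball of radius $2\rho$. Each step before $T$ therefore satisfies $\|\theta'\|\le2\|\theta\|$ and $\ell'\le\ell-\frac h2\|\nabla\ell\|^2$.

By (A), $\ell(\theta_1)<1/2$. On the compact set $\{\|\theta\|\le\rho,\ \ell\le\ell(\theta_1)\}$, both $w$ and $r$ are nonzero, so $\nabla_1=p_1(\Sigma^{1/2}r)^\top$ does not vanish. Hence $T<\infty$. For $t\le T$,

$$\sum_{j<t}h\|\nabla\ell(\theta_j)\|^2\le1-2\ell(\theta_t)=O_*(\|\theta_t\|^L).\tag{11}$$

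In the ball, $\|\Sigma^{1/2}r\|\ge1/2$. Since $P_0\Sigma w^\star=0$,

$$\|\nabla_1P_0\|\le\kappa\|p_1\|\|w\|\le\kappa\|p_1\|^2\|W_1\|=O_*(\|\nabla_1\|^2).$$

Combining this with (3) and (11), at all times $t\le T$ with $\|\theta_t\|\ge\alpha^{2/L}$ we have

$$D_k=O_*(\omega^2),\qquad W_1P_0=O_*(\omega),\qquad\text{where }\omega=\|\theta_t\|^{L/2}.\tag{12}$$

**Choice of the subspace.** Consider the first time at which $\|\theta\|\ge\alpha^{2/L}$. As in Ji and Telgarsky (2019) and Marion and Chizat (2024), small imbalance forces alignment. Let $\sigma=\|W_L\|$ and $u_{L-1}=W_L^\top/\sigma$. By (12), $\|\theta\|^2=L\sigma^2+O_*(\omega^2)$, so $\omega\ll\sigma$.

Suppose that $W_{k+1}^\top W_{k+1}=\sigma^2u_ku_k^\top+O_*(\omega^2)$, which holds for $k=L-1$. By (12), the same estimate holds for $W_kW_k^\top$. Hence $P_kW_k=O_*(\omega)$ and $\|W_k^\top u_k\|^2=\sigma^2+O_*(\omega^2)$. With $u=W_k^\top u_k/\|W_k^\top u_k\|$, this gives

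$$W_k=\sigma u_ku^\top+O_*(\omega),\qquad W_k^\top W_k=W_k^\top u_ku_k^\top W_k+W_k^\top P_kW_k=\sigma^2uu^\top+O_*(\omega^2).$$

For $k\ge2$, we set $u_{k-1}=u$ and continue. For $k=1$, (12) gives $u=\pm u_0+O_*(\omega/\sigma)$. The sign is $+$, because $\ell<1/2$ forces $f>0$.

This defines $\mathcal A$. At the time considered, $\theta=\sigma\theta^\circ+O_*(\omega)$ with $\theta^\circ=(u_ku_{k-1}^\top)_{k=1}^L\in\mathcal A$. The component $\xi$ of $\theta$ orthogonal to $\mathcal A$ thus satisfies

$$\|\xi\|/\|\theta\|^2=O_*(\alpha^{1-4/L}).\tag{13}$$

**Persistence of alignment.** We show by induction that, from then until time $T$, the norm $\|\theta\|$ increases and $\|\xi\|/\|\theta\|^2$ does not.

Write now $\sigma=\|\theta\|/\sqrt L$. The induction hypothesis gives $\|\xi\|\le\|\theta\|^2$. By (12), the projection of $\theta$ on $\mathcal A$ then has $s=\pm\sigma+O_*(\sigma^2)$ and $v=\pm\sigma u_0+O_*(\sigma^2)$. Both signs remain $+$, since steps have length $O_*(\sigma^{L-1})$. Hence $\theta=\sigma\theta^\circ+O_*(\sigma^2)$. By homogeneity, $\theta\cdot\nabla\ell=L\,r\cdot z$, so

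$$\|\theta'\|^2\ge\|\theta\|^2\Big(1+2h\sqrt b\,\sigma^{L-2}(1-C_*\rho)\Big).\tag{14}$$

To bound $\xi'$, write $\xi=(\xi_1,\dots,\xi_L)$ and $a_k=u_k^\top\xi_ku_{k-1}$. We have $\sum_ka_k=\xi\cdot\theta^\circ=0$. Expanding the product that defines $f$ therefore gives

$$\frac{\nabla^2f(\theta^\circ)[\xi,\xi]}{\sqrt b}=-\sum_{k=1}^La_k^2+2\sum_{k=1}^{L-1}(P_k\xi_{k+1}^\top u_{k+1})\cdot(P_k\xi_ku_{k-1}).$$

The terms involve mutually orthogonal blocks of $\xi$, so the right side is at most $\|\xi\|^2$ in absolute value. This holds for every vector of $\mathcal A^\perp$. Thus the compression of $\nabla^2f(\theta^\circ)$ to $\mathcal A^\perp$ has operator norm at most $\sqrt b$.

Moreover, $\nabla\ell(\theta-\xi)\in\mathcal A$, and $\nabla^2\ell=-\sigma^{L-2}(\nabla^2f(\theta^\circ)+O_*(\rho))$ on the segment from $\theta-\xi$ to $\theta$. It follows that

$$\|\xi'\|\le\|\xi\|\Big(1+h\sqrt b\,\sigma^{L-2}(1+C_*\rho)\Big).$$

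For small $\rho$, comparison with (14) closes the induction. Hence (13) and $\theta=\sigma\theta^\circ+O_*(\sigma^2)$ hold at time $T$.

**Reaching $\Omega$.** Fix such a small $\rho$, and consider gradient descent started from the projection of $\theta_T$ on $\mathcal A$. For small $\alpha$, this starting point has $\|z\|<z_0:=1/(10\kappa)$ and satisfies

$$s>0,\qquad\ell\le\tfrac12-c_*,\qquad|D|\le\tfrac5m\big(\tfrac12-\ell\big),\qquad z\cdot e\ge\frac{\|z\|}{2\kappa}.\tag{15}$$

The second property holds because $f$ is of order $\rho^L$. The third follows from (3) and (11), which give $|D|\le\alpha^2+\frac4m(\frac12-\ell)$ at $\theta_T$. The fourth holds because the direction of $z$ is close to that of $\Sigma e$, and $e^\top\Sigma e\ge\|\Sigma e\|/\kappa$.

We claim that a step from a point with $\|z\|<z_0$ preserves (15). At such a point, $|D|\le5\|z\|/m$, and for large $m$,

$$\max(s^2,\|v\|^2)\ge(\|z\|^2/\kappa)^{1/L}\ge9\|z\|.$$

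Consequently $\|v\|/s=1+O(1/m)$, $s^2\ge8\|z\|$ and $s^L\le2\|w\|\le1$. By (4) and $\|r\|\le1$, the step changes $s$ by a relative amount at most $1/(4m)$, and $v$ by a relative amount $O(1/m)$. Along the step, $\|z\|$ therefore grows by a factor at most $4/3$, and $\|z\|/s^2\le1/6$.

Differentiating $z=s^m\Sigma^{1/2}v$ in the orthonormal coordinates $(\sqrt m\,s,v)$ bounds the Hessian of $\ell|_{\mathcal A}$ along the step by

$$m\frac{\|z\|}{s^2}(\|z\|+\|r\|)+C\le\frac m2\le\frac1h.$$

Thus $\ell'\le\ell-\frac h2\|\nabla\ell\|^2$, and (3) gives $|D'-D|\le\frac4m(\ell-\ell')$. The last condition in (15) defines a convex cone. This cone contains $-\Sigma r$, since $-e^\top\Sigma r\ge9/10$ and $\|\Sigma r\|\le\kappa$. By (4), it contains $z'$. This proves the claim.

During these steps, $s^2\ge8\|z\|\ge c_*$ and $\|r\|\ge9/10$, so $\|\nabla\ell\|\ge c_*$. After at most $C_*/h$ steps, we therefore have $z_0\le\|z\|\le2z_0$. At that time, (15) yields

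$$\frac1{10\kappa}\le1+x\le\frac25,\qquad1+\|y\|^2\le4\kappa^2,\qquad|D|\le\frac5{2m},$$

so that $V\le7\kappa^2$.

This auxiliary trajectory stays in a fixed bounded set, near which a gradient step is $(1+C_*h)$-Lipschitz. By (13), the true trajectory remains within $O_*(\alpha^{1-4/L})$ of it during these steps. Taking $\alpha$ small concludes the proof. ∎

### B.4 Proof of Lemma 3

**First statement.** The bound on $D'-D$ follows from Lemma 6. Lemmas 5 and 6 give

$$E(x')-E(x)\le-c\gamma\big((2-\gamma)x^2+x^4\big)+Ch|x|\|\zeta\|+Ch^2\|\zeta\|^2.$$

The gradient of $\|y\|^2$ with respect to $z$ is $2(r-xe)/(z\cdot e)^2$. Since $y'=y(z-h\mu\Sigma r)$,

$$\|y'\|^2-\|y\|^2=-\frac{2h\mu\,(r-xe)^\top\Sigma r}{(z\cdot e)^2}+O(h^2\|r\|^2)\le-ch\|\zeta\|^2+Chx^2.$$

Adding the two inequalities and using Young's inequality,

$$V'-V\le-c\gamma\big((2-\gamma)x^2+x^4\big)-chV+Chx^2.$$

In particular $V'\le(1+Ch)V$. Recall that $\gamma=hm$. If $2-\gamma\ge C_0/m$ with $C_0$ large, the first term absorbs the last. In all cases $Chx^2-c\gamma x^4\le Ch/m$, which the middle term absorbs when $V\ge C_0/m$. This proves (i).

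**Adapted coordinates.** Suppose now that $\gamma>2-C_0/m$ and $V\le2C_0/m$. Then

$$1/m\le h\le2/m,\qquad h\lambda(D)=2+O(h),\qquad\|\zeta\|^2\le Ch.$$

Let $\mathsf O_D$ be the rotation taking $\nu(D)$ to $e$ in the plane they span, or the identity if they coincide. By Lemma 1, $(\mathsf O_D-I)/h$ is tame. For the rest of this proof, $x$ and $y$ denote the components of $\mathsf O_D\zeta$ along $e$ and $e^\perp$. The norm $\|\zeta\|$ is unchanged.

The rotation and the replacement of $\gamma$ by $2$ alter the step by $h$ times a tame function. Hence, with new tame functions $G_1,G_2$ vanishing at $\zeta=0$,

$$x'=F_{2/(1+\|y\|^2)}(x)+hG_1,\qquad y'=y+hG_2.$$

The linear part is now block diagonal, with blocks $1-h\lambda(D)$ and $I-hB_D$. Here $cI\preceq B_D\preceq CI$, by eigenvalue interlacing for the rank-one perturbation $K_D$ of $\mu\Sigma$. Let $\phi(x)=F_2(x)+hG_1(x,0,D)$ be the value of $x'$ when $y=0$. Taylor's formula gives

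$$x'=\phi(x)+O\big(|x|\|y\|^2+h\|\zeta\|\|y\|\big),\qquad y'=(I-hB_D)y+O(h\|\zeta\|^2).\tag{16}$$

The second relation implies

$$\|y'\|^2-\|y\|^2\le h\big(-c\|y\|^2+Cx^4\big).\tag{17}$$

**The oscillating coordinate.** The function $(E\circ\phi-E\circ F_2)/h$ is tame. By Lemma 5, $E\circ F_2-E$ vanishes to fourth order at zero and is at most $-cx^4$. Also, $E(x)=x^2+O(|x|^3)$, and $\phi$ has slope $1-h\lambda$ at zero. Therefore

$$E(\phi(x))-E(x)\le h\lambda(h\lambda-2)x^2+h\,g(D)x^3-(c-Ch)x^4$$

for a tame function $g$. To cancel the cubic term exactly, set

$$\tilde E(x,D)=E(x)+\frac{h\,g(D)}{1-(1-h\lambda(D))^3}\,x^3.$$

The denominator is $2+O(h)$. Since $\phi(x)^3=(1-h\lambda)^3x^3+O(x^4)$, for large $m$ we get

$$\tilde E(\phi(x),D)-\tilde E(x,D)\le h\lambda(h\lambda-2)x^2-cx^4.$$

By (16), both $x'$ and $\phi(x)$ are $O(|x|+h\|y\|^2)$. Replacing $\phi(x)$ by $x'$ therefore costs

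$$O\big(x^2\|y\|^2+hx^2\|y\|+h\|y\|^2\big)=O\big(\sqrt h\,x^2\|y\|+h\|y\|^2\big).$$

Replacing $D$ by $D'$ costs $O(h^3\|\zeta\|^5)$. Young's inequality now gives

$$\tilde E'-\tilde E\le h\lambda(h\lambda-2)x^2-cx^4+Ch\|y\|^2.\tag{18}$$

**The imbalance.** Since $r=x\nu+\mathsf O_D^\top y+O(\|\zeta\|^2)$, the formula for $G_3$ gives

$$G_3=Q(D)x^2+O\big(|x|^3+|x|\|y\|+\|y\|^2\big).$$

Let $\delta=D-D^\star$, which is $O(1)$. By Lemma 1 and Young's inequality,

$$\delta'^2-\delta^2=2h^2\delta G_3+h^4G_3^2\le h^2\big(-c\delta^2x^2+Cx^4+C\|y\|^2\big).\tag{19}$$

**Conclusion.** Let $U=\tilde E+M_1\|y\|^2$, with $M_1$ chosen below. Since $1\le h\lambda\le3$, Lemma 1 gives

$$h\lambda(h\lambda-2)\le-(2-h\lambda^\star)+Ch\delta^2.$$

Combining (17), (18) and (19), with constants independent of $M$ and $M_1$,

$$\begin{aligned}U_+'-U_+\le{}&-(2-h\lambda^\star)x^2-(cM-C)h\delta^2x^2\\&-(cM_1-CM-C)h\|y\|^2-\big(c-C(M+M_1)h\big)x^4.\end{aligned}$$

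Choose $M\ge1$ so that $cM\ge C$. Then choose $M_1$ so that $cM_1-CM-C\ge1$. Both are $O(1)$. For large $m$, the last term is nonpositive and $0\le U\le C\|\zeta\|^2$. This proves (6).

With the same choices, (17) and (18) give $U'-U\le h\lambda(h\lambda-2)x^2-h\|y\|^2$, which implies (7). ∎

### B.5 Proof of Lemma 4

Let $\mathcal K$ be the compact set of points of $\mathcal A$ with $s>0$ whose coordinates lie within a small distance $c$ of $\Omega$. By Lemma 6, it contains each $\bar\theta_t$ and its image under one step. For small $c_*$, all iterates up to and including time $T$ therefore lie in a small fixed neighborhood of $\mathcal K$.

On this neighborhood, $K\succeq\|p_1\|^2\Sigma\succeq c_*I$. Let $\Pi$ be the orthogonal projection on $\mathcal A^\perp$, and let $\xi=\Pi\theta$. The map $\theta\mapsto\theta-\bar\theta$ is smooth there and vanishes on $\mathcal A$. Hence

$$\|\xi\|\le\varepsilon(\theta)\le C_*\|\xi\|.\tag{20}$$

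**First statement.** We have

$$z'-z=-h\Big(\int_0^1J\big(\theta-\tau hJ(\theta)^\top r\big)\,d\tau\Big)J(\theta)^\top r.\tag{21}$$

The points $\theta$ and $\bar\theta$ share the same $r$, so their values of $z'$ differ by $O_*(h\varepsilon(\theta)\|r\|)$. By (3), $D'-D$ is $h^2$ times a quadratic form in $r$ whose coefficients are polynomial in $\theta$. This proves (i).

**Second statement.** For a vector $g$, put

$$B[g]=\int_0^1\Pi\sum_ig_i\nabla^2z_i(\theta-\tau\xi)\,\Pi\,d\tau.$$

Since $\Pi J(\theta-\xi)^\top=0$, we have exactly $\xi'=(I-hB[r])\xi$.

Let $H=B[K^{-1}r]$, so that $H=O_*(\|r\|)$. By (21), $r'-r=-hKr+O_*(h^2\|r\|^2)$. Also $\theta'-\theta=O_*(h\|r\|)$. Therefore

$$H'-H=-hB[r]+O_*(h\|r\|^2).$$

The differential of the matrix exponential at a matrix of size $O_*(\|r\|)$ is the identity plus $O_*(\|r\|)$. Thus $\exp(-H')=\exp(-H)+hB[r]+O_*(h\|r\|^2)$, and

$$\exp(-H')(I-hB[r])\exp(H)=I+O_*(h\|r\|^2).$$

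At each step, the norm of $\exp(-H)\xi$ hence grows by a factor at most $1+C_*h\|r\|^2$. Since $H$ is bounded, (20) gives (ii).

**Third statement.** If $\Gamma<\infty$, then $r\to0$. By the same expansions, the increments of $\theta-J^\top K^{-1}r$ are $O_*(h\|r\|^2)$, so they are summable. Hence $\theta$ converges, and its limit has $r=0$. ∎

### B.6 Proof of Theorem 1

We choose $\bar\varepsilon>0$ small, then $\varepsilon_0\ll\bar\varepsilon$, and then $\alpha$ by Lemma 2. None of these choices depends on $h$. Let $t_0$ be the time given by that lemma, and write $D(t)$ for the imbalance at time $t$.

**Convergence.** We show by induction that every iterate from $t_0$ on has coordinates in $\Omega$ and satisfies $\varepsilon(\theta_t)\le\bar\varepsilon$. Assume this for $t_0\le t<T$.

The derivatives of $V$, $U$ and $U_+$ are $O_*(\|\zeta\|)$ in $\zeta$ and $O_*(1)$ in $D$. For $U_+$, this uses that it is only defined when $h\ge1/m$. By Lemma 4(i), their true increments differ from those in Lemma 3 by $O_*(h\bar\varepsilon\|\zeta\|^2)$. The increment of $D$ differs by $O_*(h^2\bar\varepsilon\|\zeta\|^2)$. Furthermore,

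$$2-h\lambda^\star\ge2-\bar\eta S_{\min}>0.$$

For small $\bar\varepsilon$, all inequalities of Lemma 3 thus hold for the true steps before $T$, with guaranteed decreases halved and constants $C$ doubled.

*Case 1: $\gamma\le2-C_0/m$.* Each step contracts $V$ by a factor $1-ch$. Hence $\Gamma\le C$, and $|D(t)|\le3/m+Ch\Gamma\le C/m$ for $t_0\le t\le T$.

*Case 2: $\gamma>2-C_0/m$.* The same conclusions hold up to the first time $t_1\ge t_0$ at which $V<C_0/m$. In particular, $D(t_1)=O(1/m)$. From then on, Lemma 3(i) keeps $V\le2C_0/m$, so $U\le C/m$ and (6) applies. Summing (6) gives $\Gamma\le C_*$. Since $U_+$ does not increase,

$$(D(t)-D^\star)^2\le(D(t_1)-D^\star)^2+C/m^2.$$

As $D^\star=b-1+O(1/m)$, we obtain

$$-C/m\le D(t)\le2(b-1)+C/m\qquad(t_0\le t\le T).\tag{22}$$

In both cases, $\theta_T$ has coordinates in $\Omega$, and $\Gamma\le C_*$ independently of $T$. By Lemma 4(ii), $\varepsilon(\theta_T)\le C_*\varepsilon_0\le\bar\varepsilon$. This closes the induction.

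Lemma 4(iii) now gives convergence to a global minimizer. Let $D(\infty)$ be its imbalance. Its normalized sharpness is $\lambda(D(\infty))+O_*(\bar\varepsilon)$, and we take $\bar\varepsilon$ small enough for this error to be at most $1/m$.

**Upper bound.** We have $d\varphi/dD=(D-(b-1))/(1+D)^2$. So $\varphi$ decreases on $[0,b-1]$ and increases on $[b-1,2(b-1)]$. At points symmetric about $b-1$, its slope is steeper on the left. Hence $\varphi\le\varphi(0)$ on $[0,2(b-1)]$. Since (22) holds in both cases, Lemma 1 gives

$$\lambda(D(\infty))\le\lambda(0)+C/m.$$

**Lower bound.** By Lemma 1, $\lambda$ is $C$-Lipschitz on $\mathcal I$. In Case 1, this gives $\lambda(D(\infty))\ge\lambda(0)-C/m$.

In Case 2, if $\lambda(D(t))>2/h-1/m$ infinitely often, then $\lambda(D(\infty))\ge2/h-1/m$. Otherwise, let $t_2\ge t_1$ be the first time from which $\lambda(D(t))\le2/h-1/m$ always holds. Either $t_2=t_1$, or this inequality fails at $t_2-1$. As $D$ moves by $O(h^2)$ per step, both possibilities give

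$$\lambda(D(t_2))\ge\min(\lambda(0),2/h)-C/m.$$

Summing (7) from $t_2$ on,

$$|D(\infty)-D(t_2)|\le Ch^2\sum_{t\ge t_2}\|\zeta_t\|^2\le Chm\,U(\zeta_{t_2},D(t_2))\le C/m.$$

In every case, then, $\lambda(D(\infty))\ge\min(\lambda(0),2/h)-C/m$.

**Conclusion.** Multiplying by $S_0\le S_{\min}/L$ gives the two-sided estimate of the theorem. The almost-everywhere statement follows from (F2). We imposed finitely many conditions of the form $m\ge C$, so a single absolute exponent $N$ suffices. ∎

### B.7 Proof of Proposition 1

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with absolute constants. We have $\kappa=L^2$, $S_0=2$ and $h=1/(2L)$. The aligned minimizer with $\mu=1/\kappa$ has $K=\operatorname{diag}(1,\kappa^{-1}+m\kappa^{1/m})$. Hence $S_{\min}\le4L=1/\eta$ for large $L$.

On $\mathcal A$, put $P=h\kappa v_1^2$ and $r_2=s^mv_2-1$. Then (4) becomes

$$P'=(1-Ls^{2m}/2)^2P,\qquad v_2'=v_2-hs^mr_2,\qquad s'=s-hs^{m-1}v_2r_2-s^{2m-1}P.$$

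**Approach to the balanced minimizer.** Start from $s=v_2=\sigma\in(0,1)$. If $v_1=0$, then $s=v_2$ follows $s'=s+hs^m(1-s^L)$ and increases to one. Choose $\sigma$ arbitrarily small, outside the countable set of values for which some iterate has $Ls^{2m}=2$. Fix a time $t_0$ at which $|s-1|<L^{-2}$.

By continuity, for all sufficiently small initial $v_1>0$, Assumption (A) holds and, at time $t_0$,

$$|s-1|<L^{-2},\qquad|v_2-1|<L^{-2},\qquad0<P<L^{-3/2}.$$

**Growth of the unstable coordinate.** As long as $|s-1|,|v_2-1|\le L^{-5/4}$ and $P\le L^{-3/2}$, we have

$$P'\ge(L/3)^2P,\qquad r_2'=\big(\tfrac12+o(1)\big)r_2+O(LP).$$

Over such a period starting at $t_0$, it follows that $\sum P\le2L^{-3/2}$ and $\sum|r_2|=O(L^{-1/2})$. So $s$ and $v_2$ move by $O(L^{-3/2})$ in total, including the last step. The period can therefore end only through the growth of $P$, and it does end.

Fix one such initial $v_1$, and a time $t_1$ by which $P$ has exceeded $L^{-3/2}$. The quantity $\max_{t_0\le t\le t_1}P_t$ is continuous in the initial $v_1$ and vanishes at zero. For some smaller positive $v_1$, it thus equals $L^{-3/2}$ exactly. One step after this maximum is attained, $s^{2m}\ge1/2$ and $P\ge\sqrt L/9\ge12$.

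**Divergence.** Whenever $s^{2m}\ge1/2$ and $P\ge12$, we have $\|z\|^2\ge s^{2m}P/h\ge4$. Hence $r\cdot z\ge\|z\|^2/2$, and $h\,r\cdot z/s^2\ge s^{2m-2}P/2\ge3$. It follows that $|s'|\ge2|s|$ and $P'\ge P$. Both conditions persist, so $|s|\to\infty$. ∎

## C Additional related work

**Self-stabilization.** The principle that oscillations push the iterates towards lower sharpness is due to Damian et al. (2023). For scalar networks, Kreisler et al. (2023) track the sharpness of the minimizer with the same imbalance as the current iterate, and $\lambda(D)$ plays this role here. MacDonald et al. (2025) and MacDonald and Vidal (2026) derive normal forms and convergence theorems in a neighborhood of flat minima. Lemma 3 uses the same mechanism, with estimates that are uniform along the whole curve from a balanced minimizer to a flattest one. This uniformity is what allows the trajectory to start near the origin.

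**Large learning rates in factorized models.** Wang et al. (2022), Beneventano and Woodworth (2025) and Liang and Montúfar (2025) prove convergence at large learning rates for two-layer factorizations. Zhu et al. (2023) and Liu et al. (2025) analyze the edge of stability in low-dimensional networks, and Ghosh et al. (2025) study oscillations in deep matrix factorization. In matrix factorization, balanced minimizers are already flattest. With anisotropic data they generally are not, and convergence near $2/S_{\min}$ requires gradient descent to create imbalance between the layers.
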